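# Price of Arbitrary Action Sets in Bandits: Tight Learning Curves and Rank-One Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $d$-dimensional linear bandit with optimal reward $\mu$, finding an action worth $\mu/2$ can take order $d^2/\mu^2$ rounds. How much reward is attainable before then is understood for multi-armed bandits and for the unit ball, but not for general action sets. This matters whenever partial progress raises the signal-to-noise ratio of later observations. The standard example is the rank-one bilinear bandit, whose minimax regret has been known only to lie between $d\sqrt T$ and $d^{3/2}\sqrt T$.

We determine the worst-case learning curve up to logarithmic factors. After $n$ rounds, with $t=n\mu^2$, the attainable fraction of the optimal reward grows as $\sqrt t/d$ until $t=d$, stays at $1/\sqrt d$ until $t=d^{3/2}$, and then grows as $t/d^2$.

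This plateau determines the regret of rank-one bandits. Over arbitrary action sets, the minimax regret of the rank-one bilinear bandit is $\widetilde\Theta(d^{5/4}\sqrt T)$, so neither known bound is tight. We obtain matching bounds for rank-one tensors of every fixed order and all dimensions.

## 1 Introduction

In a stochastic linear bandit, the learner knows an action set $\mathcal X\subset\mathbb R^d$ but not the parameter $\theta$. In round $s$ it picks $x_s\in\mathcal X$ and observes $\langle x_s,\theta\rangle$ plus noise. After $n$ rounds it recommends an action $\hat x\in\mathcal X$. Write $\mu_\theta=\max_{x\in\mathcal X}|\langle x,\theta\rangle|$, which is the optimal reward when $\mathcal X=-\mathcal X$. The *minimax learning curve* is

$$
\mathfrak r(d,n,\mu)=\inf_{\mathcal X=-\mathcal X}\ \sup_{\mathsf A}\ \inf_{\theta:\,\mu_\theta\ge\mu}\ \frac{\mathbb E\langle\hat x,\theta\rangle}{\mu_\theta},
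$$

where $\mathcal X\neq\{0\}$ and $\mathsf A$ ranges over adaptive randomized algorithms.

In a *rank-one bandit of order $k$*, an action is a tuple $x=(x_1,\dots,x_k)$ in $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$, where $\mathcal X_j\subset\mathbb R^{d_j}$. Its mean reward is

$$
F(x)=\prod_{j=1}^k\langle x_j,\theta_j\rangle .
$$

The case $k=2$ is the bilinear bandit with a rank-one parameter matrix. The regret is $T\max_{\mathcal X}F$ minus the expected total reward over $T$ rounds. We write $\mathfrak R_T(d_1,\dots,d_k)$ for the minimax regret on the worst action sets.

The two models are closely linked. Fixing all factors but one leaves a linear bandit, whose signal is weak unless the fixed factors are already good.

**Assumption 1.1.** Action sets are nonempty, compact, known and fixed over time. The noise is i.i.d. $\mathcal N(0,1)$. In the rank-one model, $|F|\le1$ on $\mathcal X$.

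We treat $k$ as fixed. The notation $\widetilde O_k,\widetilde\Omega_k,\widetilde\Theta_k$ hides constants and powers of logarithms that depend only on $k$.

### 1.1 Prior Work and Gaps

Gu, Han and Qian [4] found the learning curve of a $d$-armed bandit with one arm that is better by $\Delta$. The optimal success probability is of order $t/d$ for $1\le t=n\Delta^2\le d$. On the unit ball, least squares attains a fraction of order $\sqrt t/d$ of the optimal reward. Rajaraman, Han, Jiao and Ramchandran [14] studied such trajectories on the ball for nonlinear links. To our knowledge, the worst-case curve over action sets was not known.

Jun, Willett, Wright and Nowak [9] introduced bilinear bandits and obtained regret of order $d^{3/2}\sqrt{rT}$ at rank $r$. They argued heuristically that the power $d^{3/2}$ is necessary. Lu, Meisami and Tewari [13] extended the upper bound to matrix-valued actions. Jang, Jun, Yun and Kang [7] improved the bilinear bound to $\widetilde O(\sqrt{d_1d_2(d_1+d_2)T})$, which is still of order $d^{3/2}\sqrt T$. At rank one, the known lower bound is the linear-bandit bound $\Omega(d\sqrt T)$.

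Lattimore and Hao [11] and Huang et al. [6] reached $\widetilde O(d\sqrt T)$ for rank-one rewards on balls. Their algorithms play actions aligned with the current estimate, and a general action set need not contain such actions.

> *How quickly can partial information be turned into reward on an arbitrary action set, and what does this imply for the regret of rank-one bandits?*

### 1.2 Our Contributions

**1. The learning curve has a plateau.** Define

$$
\phi_d(t)=\begin{cases}\sqrt t/d,& t\le d,\\ 1/\sqrt d,& d\le t\le d^{3/2},\\ \min\{1,t/d^2\},& t\ge d^{3/2}.\end{cases}
$$

**Theorem 1.2 (Learning curve).** There are universal constants $c,C>0$ such that, for all $d,n\ge1$ and $\mu\in(0,1]$,

$$
\frac{c}{\log^2(2d)}\,\phi_d(n\mu^2)\ \le\ \mathfrak r(d,n,\mu)\ \le\ C\log(2nd)\,\phi_d(n\mu^2).
$$

**2. The minimax regret of rank-one bandits.** Define

$$
\Lambda=\max_{\emptyset\ne S\subseteq[k]}\ \ \max_{\tau_j\in[d_j^{-1/2},1],\ j\in S}\ \ \frac{\min_{j\in S}d_j^2\tau_j^3}{\prod_{j\in S}\tau_j^2}.\tag{1}
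$$

**Theorem 1.3 (Minimax regret).** For all $d_1,\dots,d_k$ and $T$,

$$
\mathfrak R_T(d_1,\dots,d_k)=\widetilde\Theta_k\big(\min\{T,\sqrt{\Lambda T}\}\big).
$$

The lower bound holds with actions in unit balls and $\prod_j\|\theta_j\|_2\le1$. The upper bound needs no condition on norms, on the conditioning of the action sets, or on the signal strength.

**Comparison with prior work.** The table gives the coefficient of $\sqrt T$, without logarithms. The last column follows from Fact 3.1.

| Rank-one model | Prior lower bound | Prior upper bound | This paper (tight) |
|---|---|---|---|
| $d\times d$ | $d$ | $d^{3/2}$ | $d^{5/4}$ |
| $d_1\times d_2$, $d_1\le d_2$ | $d_2$ | $d_1^{1/2}d_2$ | $d_2+d_1^{2/3}d_2^{7/12}$ |
| order $k\ge2$, all $d_j=d$ | $d^{k/2}$ | $d^{k/2+1/2}$ | $d^{k/2+1/4}$ |

In the last row, the earlier bounds come from embedding a $d^k$-armed bandit and from a covering argument as in [7].

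Our lower bound applies to every larger rank, but our upper bound is for rank one only. We make no claim about running time.

### 1.3 Related Work: Bandits with a Growing Signal

Using current progress to strengthen later observations is the main idea of [6, 11, 14]. The lower bound of [14] controls the learner until its overlap with the parameter first becomes large, as ours does. Katariya et al. [10] study rank-one bandits whose actions are basis vectors. Jang, Zhang and Jun [8] give low-rank bounds that depend on the geometry of the action set.

Our search subroutine uses the harmonic rank exploration of Sarkar, Dutta and Ray Chowdhury [15], in batch form. It ranks the arms at random, samples rank $r$ in proportion to $1/r$, and takes the arm with the largest lower confidence bound as an anchor. We also use volumetric spanners [1, 5]. Replacing a Gaussian prior by a random codebook is a form of soft covering [17], which we need uniformly over algorithms.

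## 2 Technical Overview

This section is informal and ignores logarithms.

### 2.1 Lower Bound

Let $\|\theta\|\approx1$ and $d\le t\le d^2$. Under a Gaussian prior, the posterior mean has norm about $\sqrt t/d$. On the ball, the learner simply plays that direction.

We instead offer about $e^{t/d}$ random directions and draw $\theta$ from among them. This is enough for the posterior to behave like the Gaussian one. Yet a typical direction has correlation only $\sqrt t/d$ with its nearest action. The product of the two quantities is $t/d^2$.

The learner can steer the posterior mean toward particular actions. At any moment, however, fewer than $d$ actions are unusually well aligned with it, and each can gain only $d^{-1/2}$ afterward. Hence all overlaps stay below $d^{-1/2}+t/d^2$.

Now use such a set for both factors of a bilinear bandit with optimal reward $\mu$. While both overlaps are at most $d^{-1/2}$, each factor has effective sample size at most $T\mu^2/d$. Neither leaves the plateau until $T\mu^2\approx d^{5/2}$, which forces regret $d^{5/4}\sqrt T$.

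### 2.2 The Algorithm

Harmonic search reaches the plateau. To leave it, we shrink the least-squares estimate and project it onto the convex hull of the actions. This attains $t/d^2$ on every symmetric action set.

In the rank-one model we keep an *anchor* tuple and improve one factor at a time with these two moves. Once the anchor is within a constant factor of the largest absolute reward, $k$ linear regressions recover $F$ uniformly. Phased elimination turns this into a regret bound.

### 2.3 Upper Bound

Suppose both factors of a bilinear anchor have relative quality $\rho\ge d^{-1/2}$. Spending $n$ rounds on one factor raises its quality to $n\mu^2\rho^2/d^2$. Doubling it therefore needs $n\mu^2\approx d^2/\rho\le d^{5/2}$. In general, $\Lambda$ is the cost of the cheapest doubling step from the worst anchor.

**Paper organization.** Section 3 collects tools. Section 4 proves both impossibility results. Section 5 states the algorithms, and Section 6 analyzes them.

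## 3 Preliminaries

Norms are Euclidean, $H_M=\sum_{r\le M}1/r$, and $D=\prod_j(2d_j)$.

### 3.1 The Quantity $\Lambda$

**Fact 3.1.** We have $\Lambda\ge\max_jd_j^2$ and $\Lambda\ge\prod_jd_j$. If $k\ge2$ and all $d_j=d$, then $\Lambda=d^{k+1/2}$. If $k=2$ and $d_1\le d_2$, then $\Lambda=\max\{d_2^2,\ d_1^{4/3}d_2^{7/6}\}$.

*Proof.* For $S=\{j\}$, the inner maximum in (1) is $d_j^2$. The choice $S=[k]$, $\tau_j=d_j^{-1/2}$ gives $\min_j\sqrt{d_j}\cdot\prod_jd_j$.

For equal dimensions and $|S|=s\ge2$, let $P=\prod_{j\in S}\tau_j\ge d^{-s/2}$. The ratio in (1) is at most $d^2P^{3/s-2}\le d^{s+1/2}$.

For $S=\{1,2\}$, the ratio is $\min\{d_1^2\tau_1/\tau_2^2,\ d_2^2\tau_2/\tau_1^2\}$. The geometric mean with weights $2/3$ and $1/3$ bounds it by $d_1^{4/3}d_2^{2/3}/\tau_2\le d_1^{4/3}d_2^{7/6}$. Equality holds at $\tau_2=d_2^{-1/2}$ and $\tau_1^3=d_2^{1/2}/d_1^2$, which is feasible when $d_2\le d_1^4$. Otherwise $d_2^2$ is the larger term. ∎

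### 3.2 Spanners and Virtual Samples

The following determinant argument is standard; see [1].

**Lemma 3.2 (Spanner).** Every compact $\mathcal Y\subset\mathbb R^d$ contains points $a_1,\dots,a_{2d}$, possibly repeated, such that in suitable linear coordinates on $\operatorname{span}\mathcal Y$,

$$
\sum_ia_ia_i^\top=I\qquad\text{and}\qquad\|y\|\le1\ \text{ for all }y\in\mathcal Y.
$$

In particular, $\sum_i\langle a_i,\theta\rangle^2\ge\max_{y\in\mathcal Y}\langle y,\theta\rangle^2$ for every $\theta$.

*Proof.* Maximize the determinant of $\sum_ia_ia_i^\top$ on the span, and change coordinates to make this matrix $I$. Its trace is at most $d$, so some $a_i$ has $\|a_i\|^2\le1/2$. Replacing that point by $y$ gives determinant $(1-\|a_i\|^2)(1+\|y\|^2)+\langle a_i,y\rangle^2$. This is at most $1$, so $\|y\|\le1$. ∎

A *box* is a product $\mathcal B=\prod_j\mathcal Y_j$ of nonempty compact sets $\mathcal Y_j\subseteq\mathcal X_j$. Let $\mathcal K_j=\operatorname{conv}(\mathcal Y_j\cup-\mathcal Y_j)$.

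**Lemma 3.3 (Virtual samples).** For $x\in\prod_j\mathcal K_j$, one can generate a sample from $\mathcal N(F(x),1/n)$ with at most $n+D$ pulls in $\mathcal B$. If $x_j\in\mathcal Y_j$, then $n+D/(2d_j)$ pulls suffice.

*Proof.* By Carathéodory's theorem and multilinearity, $F(x)=\sum_i\alpha_iF(y_i)$ for known $y_i\in\mathcal B$ and known coefficients with $\sum_i|\alpha_i|\le1$. There are at most $D$ terms, or $D/(2d_j)$ in the second case. Pull $y_i$ exactly $\lceil n|\alpha_i|\rceil$ times and combine the averages. The variance is at most $1/n$, and adding independent Gaussian noise makes it exactly $1/n$. ∎

We may therefore speak of sampling any point of $\prod_j\mathcal K_j$ a given number of times.

### 3.3 Standard Results

We use the following facts.

- **(T1)** A nonnegative supermartingale started at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$ (Ville's inequality). Consequently, a martingale started at $0$, with conditionally Gaussian increments of total variance at most $v$, ever exceeds $\sqrt{2Lv}$ in absolute value with probability at most $2e^{-L}$.
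- **(T2)** If $g\sim\mathcal N(0,I_d/d)$, then $\mathbb P(\|g\|\notin[1/2,2])\le2e^{-cd}$. A $d\times d$ matrix with independent such rows has operator norm above $2+u$ with probability at most $e^{-du^2/2}$ [3].
- **(T3)** On a class of sets of VC dimension $V$, the empirical measure of $N$ samples has expected uniform error $O(\sqrt{V/N})$ [16, Chapter 8]. The sets $\{p>0\}\cap\{p'\ge0\}$, with $p,p'$ polynomials of degree at most two on $\mathbb R^d$, have $V=O(d^2)$.
- **(T4)** On the unit ball with $d\le2T$, every linear-bandit algorithm has regret $\Omega(d\sqrt T)$ for some $\theta$ with $\|\theta\|^2=d^2/(48T)$ [12, Theorem 24.2].

### 3.4 Harmonic Search

Consider $M$ arms with mean vector $z\in\mathbb R^M$. The procedure $\mathsf{Search}(n,L)$ ranks them uniformly at random. It samples the arm of rank $r\le\min\{n,M\}$ exactly $n_r=\lfloor n/r\rfloor$ times, obtains the average $\hat z_r$, and assigns the index $|\hat z_r|-\sqrt{2L/n_r}$.

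If the largest index is positive, the procedure returns that arm multiplied by $\operatorname{sign}(\hat z_r)$. Otherwise it returns $0$. It uses at most $nH_M$ samples. Let $Z$ be the mean reward of the output.

**Lemma 3.4.** Suppose $L\ge H_M$ and $0<\nu\le\min\{1,\|z\|\}$. Put $w=n\nu^2/(64L^2)$.

1. We have $\mathbb EZ\ge0$ and $\mathbb P(Z<0)\le2Me^{-L}$.
2. For some $q\in[M]$, at least $q$ arms satisfy $|z_i|\ge\|z\|/\sqrt{qL}$.
3. If this $q$ is at most $w$, then $Z\ge\|z\|/(2\sqrt{qL})$ with probability at least $1-e^{-w/(2M)}-2Me^{-L}$.

In particular, if $n\nu^2\ge128L^3M$, then $Z\ge\|z\|/(2\sqrt{ML})$ with probability at least $1-3Me^{-L}$.

*Proof.* The ranking and the values $|\hat z_r|$ determine the selected arm. Given these, its estimated sign is at least as likely to be right as wrong, so $\mathbb EZ\ge0$. Except with probability $2Me^{-L}$, every average is within $\sqrt{2L/n_r}$ of its mean. On that event, $Z$ is nonnegative and at least the largest index. This proves part 1.

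If part 2 failed, summing the ordered squares would give $\|z\|^2<\|z\|^2H_M/L$.

For part 3, none of the $q$ arms has rank at most $\lfloor w/q\rfloor$ with probability at most $(1-q/M)^{\lfloor w/q\rfloor}\le e^{-w/(2M)}$. Any such rank satisfies $r\le n$ and $n_r\ge n/(2r)\ge32L^2q/\nu^2$. Hence $2\sqrt{2L/n_r}\le\|z\|/(2\sqrt{qL})$. If one of the $q$ arms has such a rank, its index is at least $\|z\|/(2\sqrt{qL})$ on the event above. ∎

## 4 Our Lower Bound and Proof

### 4.1 An Action Set on Which Learning Stalls

To cover both models, we let the signal strength vary between rounds. A *procedure with budget $t$* adaptively chooses actions $x_s\in\mathcal X$ and real gains $\gamma_s$ with $\sum_{s\le n}\gamma_s^2\le t$. For $s\le n$ it observes $\gamma_s\langle x_s,\theta\rangle+\mathcal N(0,1)$. It then chooses a final action $x_{n+1}\in\mathcal X$.

**Lemma 4.1 (Stalling).** There is a universal $C_0\ge1$ with the following property. Let $d,n\ge1$, $t>0$ and $\delta\in(0,1/2]$. Put

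$$
L=\log(40n^2d/\delta),\qquad\bar\tau=C_0\big(\sqrt{L/d}+Lt/d^2\big),
$$

and suppose $\bar\tau\le1$. Then there are $g_1,\dots,g_N\in\mathbb R^d$ with norms in $[1/2,2]$ such that, for $\mathcal X=\{\pm g_i/\|g_i\|\}$ and $\theta$ uniform on $\{g_i\}$, every procedure with budget $t$ satisfies

$$
\mathbb P\Big(\max_{s\le n+1}|\langle x_s,\theta\rangle|>\bar\tau\Big)\le\delta .
$$

*Proof.* Let $\Gamma=\mathcal N(0,I_d/d)$ and $b=L(1+t/d)$. The condition $\bar\tau\le1$ gives $L\le d$ and $b\le2d/C_0$. We first choose a large universal constant $C_1$, and then choose $C_0$ large in terms of $C_1$.

**Step 1: the action set.** Draw $N=\lceil e^{C_1b}\rceil$ independent points $g_i\sim\Gamma$. Let $\Gamma_N$ be their empirical measure and let $u_i=g_i/\|g_i\|$. Each of the following holds with probability at least $3/4$.

- (a) All norms $\|g_i\|$ lie in $[1/2,2]$.
- (b) Every matrix formed by $d$ of the points has operator norm at most $4\sqrt{\log N}$.
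- (c) $\Gamma_N$ and $\Gamma$ differ by at most $e^{-10b}$ on every set described in (T3).

Property (a) follows from (T2) and $b\le2d/C_0$. For (b), use (T2) with $u=2\sqrt{\log N}$ and a union bound over at most $N^d$ subsets. For (c), use (T3), Markov's inequality and $b\ge\log(40d)$.

Fix points with all three properties, and put $\kappa=8\sqrt{(\log N)/d}$. By (a) and (b), for every $v\in\mathbb R^d$ the list

$$
\mathcal L(v)=\{i:\ |\langle u_i,v\rangle|>\kappa\|v\|\}
$$

has fewer than $d$ elements.

**Step 2: the Gaussian prior.** Fix a procedure. By conditioning on its internal randomness, assume it is deterministic. In this step we run it with $\theta\sim\Gamma$, on the action set just constructed.

After $s$ rounds the posterior is $\mathcal N(m_s,\Sigma_s)$, where $\Sigma_s^{-1}=dI+\sum_{r\le s}\gamma_r^2x_rx_r^\top$. The Gaussian updating formulas give $m_0=0$ and

$$
m_s=m_{s-1}+h_se_s,\qquad h_s=\frac{\gamma_s\Sigma_{s-1}x_s}{\sqrt{1+\gamma_s^2x_s^\top\Sigma_{s-1}x_s}},\qquad h_sh_s^\top=\Sigma_{s-1}-\Sigma_s .
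$$

Here $e_s$ is standard normal given the earlier observations. Therefore

$$
\sum_s\|h_s\|^2\le t/d^2,\qquad\sum_sh_sh_s^\top\preceq I/d.\tag{2}
$$

Let $v_s=t/d^2+\sum_{r\le s}\|h_r\|^2$, so that $v_s\le2v_0$. For $e\sim\mathcal N(0,1)$ and $0\le2\lambda\|h\|^2<1$, Gaussian integration and Cauchy–Schwarz give

$$
\mathbb E\exp(\lambda\|m+he\|^2)\le(1-2\lambda\|h\|^2)^{-1/2}\exp\Big(\frac{\lambda\|m\|^2}{1-2\lambda\|h\|^2}\Big).
$$

Taking $\lambda=1/(2v_s)$ shows that $\sqrt{v_0/v_s}\,\exp(\|m_s\|^2/(2v_s))$ is a supermartingale.

Fix $s\in\{0,\dots,n\}$ and put $\eta=\sqrt{2L/d}$. Except with probability $8nde^{-L}$, all of the following hold.

- (i) $\|m_r\|^2\le8Lt/d^2$ for all $r$. This is (T1) applied to the supermartingale.
- (ii) $\|h_re_r\|\le\eta$ for all $r$. This uses $\|h_r\|\le d^{-1/2}$.
- (iii) $|\langle u_i,m_s-m_r\rangle|\le\eta$ for all $1\le r\le s$ and $i\in\mathcal L(m_r)$. To see this, condition on the first $r$ rounds, which fixes the list. Then apply (T1) and (2) to each of its fewer than $d$ elements.
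- (iv) $|\langle x_{s+1},\theta-m_s\rangle|\le\eta$ and $\langle m_s,\theta-m_s\rangle\le\eta\|m_s\|$. This uses $\Sigma_s\preceq I/d$.

Assume (i)–(iv), and let $R=\max_r\|m_r\|\le\sqrt{8b/d}$. If $i\notin\mathcal L(m_s)$, then $|\langle u_i,m_s\rangle|\le\kappa R$. Otherwise, let $r\ge1$ be the first time that $i\in\mathcal L(m_r)$. Then

$$
|\langle u_i,m_s\rangle|\le|\langle u_i,m_{r-1}\rangle|+\|h_re_r\|+|\langle u_i,m_s-m_r\rangle|\le\kappa R+2\eta .
$$

We have $\kappa R=O(\sqrt{C_1}\,b/d)$ and $b/d\le\sqrt{L/d}+Lt/d^2$. Since $x_{s+1}=\pm u_i$ for some $i$, it follows that

$$
|\langle x_{s+1},\theta\rangle|\le\kappa R+3\eta\le\bar\tau.\tag{3}
$$

Let $\ell_s$ be the density of $\mathcal N(m_s,\Sigma_s)$ with respect to $\Gamma$. Using $\log\det(\Sigma_s^{-1}/d)\le t/d$ and $\Sigma_s^{-1}\succeq dI$, we also obtain

$$
\log\ell_s(\theta)\le\frac t{2d}+\frac d2\|m_s\|^2+d\langle m_s,\theta-m_s\rangle\le\frac t{2d}+d\|m_s\|^2+L\le9b.\tag{4}
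$$

**Step 3: transfer to the finite prior.** Let $Q$ be the law of the first $s$ observations under the Gaussian prior. By Bayes' rule, their law under a fixed parameter $g$ has density $\ell_s(g)$ with respect to $Q$. Define

$$
\psi(g)=\min\{\ell_s(g),e^{9b}\}\,\mathbf 1\{|\langle x_{s+1},g\rangle|\le\bar\tau\}.
$$

For every history, $\log\ell_s$ is a quadratic polynomial. Hence each level set $\{\psi>y\}$ with $0<y<e^{9b}$ is covered by property (c). Integrating over $y$ gives $\int\psi\,d\Gamma_N\ge\int\psi\,d\Gamma-e^{-b}$. With (3) and (4), this yields

$$
\mathbb P_{\theta\sim\Gamma_N}\big(|\langle x_{s+1},\theta\rangle|\le\bar\tau\big)\ \ge\ \mathbb E_Q\!\int\psi\,d\Gamma_N\ \ge\ \mathbb E_Q\!\int\psi\,d\Gamma-e^{-b}\ \ge\ 1-9nde^{-L}.
$$

A union bound over the $n+1$ values of $s$ completes the proof. ∎

### 4.2 The Converse in Theorem 1.2

Let $t=n\mu^2$. Suppose first that $t\ge d$. Apply Lemma 4.1 with budget $4t$ and $\delta=1/(2d)$, and use the parameters $2\mu g_i$. The optimal reward under $2\mu g_i$ is $2\mu\|g_i\|\ge\mu$. Averaging over $i$ gives $\mathfrak r\le2\bar\tau+\delta$. This bound is trivial when $\bar\tau>1$, since $\mathfrak r\le1$. Thus $\mathfrak r=O(\log(2nd)\,\phi_d(t))$.

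Now suppose that $t\le d$. Take the unit ball and $\theta=\mu\sigma/\sqrt d$, with $\sigma$ uniform on $\{\pm1\}^d$. Let $\mathcal H$ be the history, including the algorithm's randomness. Pinsker's inequality, independence of the signs, and the chain rule [2] give

$$
\mathbb E\big(\mathbb E[\sigma_i\mid\mathcal H]\big)^2\le2I(\sigma_i;\mathcal H)\le2I(\sigma_i;\mathcal H\mid\sigma_{-i})\le\frac{\mu^2}d\,\mathbb E\sum_{s\le n}x_{s,i}^2 .
$$

The last step compares each observation with its law when $\theta_i=0$. Summing over $i$ gives $\mathbb E\|\mathbb E[\theta\mid\mathcal H]\|^2\le\mu^2t/d^2$. Hence $\mathbb E\langle\hat x,\theta\rangle\le\mu\sqrt t/d$. ∎

### 4.3 The Lower Bound in Theorem 1.3

Let $d_{\max}=\max_jd_j$ and $A=2C_0\log(80kT^2d_{\max})$. Choose $S$ and $(\tau_j)$ attaining (1), and put $S'=\{j\in S:A\tau_j\le1/4\}$. Any factor can be removed from the problem by setting $\mathcal X_j=\{e_1\}$ and $\theta_j=e_1$.

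If $S'$ is empty, then $\Lambda\le(4A)^{2k}d_{\max}^2$. In this case, keep only a factor of largest dimension and apply (T4) in dimension $\min\{d_{\max},\lfloor\sqrt T\rfloor\}$.

Otherwise keep the factors in $S'$, and define

$$
\Lambda'=\frac{\min_{j\in S'}d_j^2\tau_j^3}{\prod_{j\in S'}\tau_j^2}\ge\frac{\Lambda}{(4A)^{2k}},\qquad\mu=\min\big\{2^{-k},\ A^{-k}\sqrt{\Lambda'/T}\big\}.
$$

For each $j\in S'$, apply Lemma 4.1 in dimension $d_j$ with $n=T$, budget $d_j^2\tau_j$ and $\delta=1/(2k)$. Since $\tau_j\ge d_j^{-1/2}$, the resulting threshold is at most $A\tau_j\le1/4$. Let $\mathcal X_j$ be the resulting action set. Draw $g^{(j)}$ from the corresponding prior, independently over $j$, and set

$$
F(x)=\mu\prod_{j\in S'}\langle x_j,g^{(j)}\rangle .
$$

The product of the parameter norms is at most $2^k\mu\le1$.

Let $\zeta$ be the first round in which some factor violates $|\langle x_j,g^{(j)}\rangle|\le A\tau_j$. Fix $j$ and condition on the other parameters. The learner then defines a procedure for $g^{(j)}$ with gains $\mu\prod_{i\ne j}\langle x_i,g^{(i)}\rangle$. Clip these gains to absolute value $\mu\prod_{i\ne j}A\tau_i$. The clipped procedure has budget at most

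$$
T\mu^2\prod_{i\in S'\setminus\{j\}}(A\tau_i)^2\le\Lambda'\prod_{i\in S'\setminus\{j\}}\tau_i^2\le d_j^2\tau_j .
$$

With the same noise and internal randomness, it chooses the same actions as the learner through round $\zeta$. By Lemma 4.1, the probability that $\zeta\le T$ and factor $j$ violates its bound in that round is at most $1/(2k)$.

Thus $\zeta>T$ with probability at least $1/2$. On this event, every action played has mean reward at most $4^{-|S'|}\mu$, whereas $\max F\ge2^{-|S'|}\mu$. The Bayes regret is therefore at least $2^{-k-2}\mu T=\widetilde\Omega_k(\min\{T,\sqrt{\Lambda T}\})$. ∎

## 5 Algorithm and Upper Bound

**The projection rule $\mathsf{Project}(n',\nu)$.** Consider a linear reward on a compact set $\mathcal Y\subset\mathbb R^d$, in the coordinates of Lemma 3.2. Sample each spanner point $a_i$ exactly $n'$ times, and let $\hat z_i$ be the average. Form $\hat\theta=\sum_i\hat z_ia_i$ and return

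$$
\Pi_{\mathcal K}(\lambda\hat\theta),\qquad\lambda=\frac{\nu n'}{2d}.
$$

Here $\Pi_{\mathcal K}$ is Euclidean projection onto $\mathcal K=\operatorname{conv}(\mathcal Y\cup-\mathcal Y)$, and $\nu$ is a guess for the signal strength.

For an anchor $x\in\prod_j\mathcal K_j$, the *$j$-th fiber* is the linear function $F_j(y)=F(y,x_{-j})$ on $\mathcal Y_j$. Lemma 3.3 lets us sample it. Below, $C_k$ is a sufficiently large constant.

**Algorithm 1: $\mathsf{Estimate}(\mathcal B,\varepsilon,\delta)$.**

1. Set $L=\lceil C_k\log(2D/(\varepsilon\delta))\rceil$, $n=\lceil C_kL^{k+4}\Lambda/\varepsilon^2\rceil$ and $n_j=\lceil n/(2d_j)\rceil$. Compute a spanner of each $\mathcal Y_j$.
2. Run $\mathsf{Search}(n,L)$ on the $D$ tuples of spanner points. Let the anchor $x$ be the output, with its sign absorbed into the first factor.
3. Repeat the following $L$ times.
   - For each $j$, run $\mathsf{Search}(n,L)$ on the spanner points of the $j$-th fiber. On the same fiber, run $\mathsf{Project}(n_j,2^{-i})$ independently $4L$ times for each $i=0,\dots,L$.
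   - Each output, substituted for $x_j$, gives a candidate anchor. Sample $x$ and every candidate $n$ times.
   - If the largest absolute average among the candidates is at least twice that of $x$, replace $x$ by that candidate.
4. Estimate $v=F(x)$ by an average $\hat v$ of $n$ samples. Estimate each fiber by least squares, with $n_j$ samples per spanner point, and call the estimates $\hat F_j$.
5. If $|\hat v|<16^{-k}\varepsilon/2$, return $\hat F=0$. Otherwise return $\hat F(y)=\hat v^{\,1-k}\prod_j\hat F_j(y_j)$.

**Theorem 5.1 (Uniform estimation).** For every box $\mathcal B$ and all $\varepsilon,\delta\in(0,1]$, Algorithm 1 makes $O_k(L^{k+7}\Lambda/\varepsilon^2)$ pulls, all in $\mathcal B$. With probability at least $1-\delta$, its output satisfies $\max_{\mathcal B}|\hat F-F|\le\varepsilon$.

Let $\mathcal F$ be the class of rank-one rewards bounded by $1$ in absolute value on $\mathcal X$. For $G\in\mathcal F$, write $\operatorname{Opt}_G(\alpha)=\{x\in\mathcal X:G(x)\ge\max G-\alpha\}$. This set need not be a box, but a few boxes approximate it.

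**Lemma 5.2 (Box cover).** Let $\beta=k2^{k-1}+2$. For $G\in\mathcal F$ and $\alpha>0$, there are $O_k(\log^k(2+1/\alpha))$ boxes whose union contains $\operatorname{Opt}_G(\alpha)$ and is contained in $\operatorname{Opt}_G(\beta\alpha)$.

**Algorithm 2: Phased elimination.** Set $\varepsilon_\ell=2(3\beta)^{-\ell}$, $\mathcal V_0=\mathcal F$ and $\mathcal S_0=\mathcal X$. For $\ell=0,1,\dots$, do the following until the horizon ends.

1. Pick $G\in\mathcal V_\ell$. If there is none, play arbitrarily for the remaining rounds.
2. Take the boxes of Lemma 5.2 for $G$ and $\alpha=3\varepsilon_\ell$. Let $\mathcal S_{\ell+1}$ be their union.
3. Run $\mathsf{Estimate}(\mathcal B,\varepsilon_{\ell+1}/2,T^{-2})$ on each box $\mathcal B$.
4. Let $\mathcal V_{\ell+1}$ consist of the members of $\mathcal V_\ell$ that are uniformly within $\varepsilon_{\ell+1}/2$ of each estimate on its box.

**Theorem 5.3 (Regret).** Algorithm 2 has regret $\widetilde O_k(\sqrt{\Lambda T})$.

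Regret never exceeds $2T$, so this theorem and Section 4.3 prove Theorem 1.3.

## 6 Proof of Upper Bound

### 6.1 The Projection Rule

**Lemma 6.1.** Let $\mu=\max_{y\in\mathcal Y}|\langle y,\theta\rangle|$, and suppose $0<\nu\le\mu$. Put $\omega=\min\{1,n'\nu^2/(2d)\}$. The output $\hat x$ of $\mathsf{Project}(n',\nu)$ satisfies

$$
\mathbb P\big(\langle\hat x,\theta\rangle\ge\mu\omega/4\big)\ge\tfrac14,\qquad\mathbb E\langle\hat x,\theta\rangle\ge\mu\omega/8 .
$$

*Proof.* On the span of $\mathcal Y$ we have $\hat\theta=\theta+\xi$, with $\xi\sim\mathcal N(0,I/n')$. We compare the outputs under noise $\xi$ and noise $-\xi$. Define

$$
p_\pm=\Pi_{\mathcal K}(\lambda\xi\pm\lambda\theta),\qquad\Delta=\langle p_+-p_-,\theta\rangle .
$$

The output is $p_+$. Since $\mathcal K$ and the law of $\xi$ are symmetric, $-p_-$ has the same distribution as $p_+$. Thus $\Delta$ is a sum of two terms, each distributed as $\langle\hat x,\theta\rangle$.

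A projection $p=\Pi_{\mathcal K}(y)$ satisfies $\langle y-p,a-p\rangle\le0$ for every $a\in\mathcal K$. Applying this to $p_+$ with $a=p_-$, and to $p_-$ with $a=p_+$, gives

$$
\|p_+-p_-\|^2\le2\lambda\Delta.\tag{5}
$$

In particular, $\Delta\ge0$ always.

Let $x^\star\in\mathcal K$ satisfy $\langle x^\star,\theta\rangle=\mu$. Apply the same inequality to $p_\pm$ with $a=\pm x^\star$, and use $\|p\|^2-\lambda\langle\xi,p\rangle\ge-\lambda^2\|\xi\|^2/4$. This gives

$$
\pm\langle p_\pm,x^\star\rangle\ \ge\ \lambda\mu\pm\lambda\langle\xi,x^\star\rangle\mp\lambda\langle p_\pm,\theta\rangle-\lambda^2\|\xi\|^2/4 .
$$

Add the two inequalities. The terms $\langle\xi,x^\star\rangle$ cancel, and $\|x^\star\|\le1$, so

$$
\|p_+-p_-\|\ge\lambda\big(2\mu-\Delta-\lambda\|\xi\|^2/2\big).\tag{6}
$$

By Markov's inequality, $\lambda\|\xi\|^2\le\mu$ with probability at least $1/2$. On this event, either $\Delta\ge\mu/2$, or (5) and (6) give $2\lambda\Delta\ge\lambda^2\mu^2$. In both cases $\Delta\ge\frac\mu2\min\{1,\lambda\mu\}\ge\mu\omega/2$.

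One of the two identically distributed terms is then at least $\mu\omega/4$, which proves the first claim. The second follows from $\mathbb E\langle\hat x,\theta\rangle=\mathbb E\Delta/2$ and $\Delta\ge0$. ∎

### 6.2 Achievability in Theorem 1.2

A recommendation in $\operatorname{conv}\mathcal X$ can be replaced by a random action with the same mean. Take a spanner of $\mathcal X$ and let $z$ be its vector of mean rewards. Then $\|z\|\ge\mu_\theta\ge\max_i|z_i|$.

Set $M=2d$, $L=10\log(2M)$, $t=n\mu^2$ and $t_0=\min\{t,d\}$. Choose one of three rules uniformly at random.

1. Run $\mathsf{Search}(\lfloor n/L\rfloor,L)$ on the spanner.
2. Pull one uniformly random spanner point $n$ times, and return it with its estimated sign.
3. If $t\ge2d$, run $\mathsf{Project}(\lfloor n/(2d)\rfloor,\mu)$. Otherwise return $0$.

Each rule uses at most $n$ pulls and has nonnegative expected reward. It therefore suffices to bound the best of them.

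Apply Lemma 3.4 to rule 1 with $\nu=\sqrt{t_0/n}$. Then $w\le d$ and $\max\{w,1\}\ge t_0/(128L^3)$. If $q\le w$, we use $1-e^{-w/(2M)}\ge w/(4M)$ to see that rule 1 earns at least

$$
\mu_\theta\Big(\frac{w}{8M\sqrt{qL}}-3Me^{-L}\Big)\ge\frac{\mu_\theta\sqrt w}{16M\sqrt L}.
$$

If $q>w$, then $q\ge t_0/(128L^3)$, and rule 2 earns at least

$$
\frac1{2M}\sum_i|z_i|\min\{1,\sqrt n\,|z_i|\}\ge\frac{\mu_\theta}{2M\sqrt L}\min\{\sqrt q,\sqrt{t/L}\}.
$$

In either case the reward is $\Omega(\mu_\theta\sqrt{t_0}/(dL^2))$.

If $t\ge2d$, then $n\ge2d$, and rule 3 earns $\Omega(\mu_\theta\min\{1,t/d^2\})$ by Lemma 6.1. If $t<2d$, then $t/d^2\le2\sqrt{t_0}/d$. The claim follows because $\phi_d(t)=\max\{\sqrt{t_0}/d,\ \min\{1,t/d^2\}\}$. ∎

### 6.3 Proof of Theorem 5.1

By Fact 3.1, $D\le2^k\Lambda\le n$. By Lemma 3.3, each search costs $O(nL)$ pulls, and each projection, regression or evaluation costs $O(n)$. The total is $O_k(nL^3)$.

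The argument below uses $O_k(L^3)$ events, each of conditional failure probability at most $3De^{-L}$. Their total failure probability is at most $\delta$, and we assume that all of them hold. In particular, every average of $n$ samples has error at most $\sqrt{2L/n}$.

Let $\mu=\max_{\mathcal B}|F|$. We first show that

$$
\mu\ge\varepsilon\quad\Longrightarrow\quad|F(x)|\ge16^{-k}\mu\ \text{ for the final anchor }x.\tag{7}
$$

Assume $\mu\ge\varepsilon$. For an anchor $x$, define

$$
\rho_j=\frac{|\langle x_j,\theta_j\rangle|}{\max_{y\in\mathcal Y_j}|\langle y,\theta_j\rangle|},\qquad P=\prod_j\rho_j=\frac{|F(x)|}\mu .
$$

**Initialization.** The sum of $F^2$ over the spanner tuples factorizes over $j$, so it is at least $\mu^2$ by Lemma 3.2. Lemma 3.4 then gives $P\ge P_0:=1/(2\sqrt{DL})$.

**An improving candidate exists.** Suppose $P_0\le P<16^{-k}$. We show that some candidate multiplies $P$ by at least $4$. The largest absolute value of the $j$-th fiber is $\mu_j=\mu P/\rho_j$, and it lies in $[\varepsilon P_0,1]\subseteq[2^{-L},1]$. Put $\chi=1/(16\sqrt L)$.

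*Case 1: $\rho_j<\chi d_j^{-1/2}$ for some $j$.* Then $\mu_j\ge\varepsilon P_0\sqrt{d_j}$, so

$$
n\mu_j^2\ge\frac{n\varepsilon^2d_j}{4DL}\ge128L^3\cdot2d_j .
$$

By Lemmas 3.2 and 3.4, the search on this fiber returns a factor of quality at least $1/(2\sqrt{2d_jL})\ge4\rho_j$.

*Case 2: $\rho_j\ge\chi d_j^{-1/2}$ for all $j$.* The set $S=\{j:\rho_j<1/16\}$ is nonempty. For $i\in S$, let $\tau_i=\max\{\rho_i,d_i^{-1/2}\}$, so that $\tau_i\le\rho_i/\chi$. For $i\notin S$ we have $1\le\rho_i/\chi$. By definition (1), some $j\in S$ satisfies

$$
d_j^2\rho_j^3\le d_j^2\tau_j^3\le\Lambda\prod_{i\in S}\tau_i^2\le\Lambda P^2\chi^{-2k}.
$$

It follows that

$$
\frac{n\mu_j^2}{d_j^2}\ge\frac{n\varepsilon^2P^2}{d_j^2\rho_j^2}\ge\frac{n\varepsilon^2\chi^{2k}}{\Lambda}\,\rho_j\ge256\rho_j .
$$

One of the guesses $\nu=2^{-i}$ lies in $[\mu_j/2,\mu_j]$. For this guess, Lemma 6.1 applies with $\omega\ge\min\{1,n\mu_j^2/(16d_j^2)\}\ge16\rho_j$. Except with probability $(3/4)^{4L}\le e^{-L}$, one of the $4L$ runs returns a factor of quality at least $4\rho_j$.

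**The anchor improves.** Evaluation errors are at most $\sqrt{2L/n}\le\mu P_0/5$. While $P\ge P_0$, any replacement therefore multiplies $P$ by at least $2\cdot\frac45-\frac15>1$. If some candidate has quality at least $4P$, a replacement occurs and multiplies $P$ by at least $4-\frac25$.

So $P$ never decreases, and it at least doubles in each iteration while $P<16^{-k}$. Since $2^LP_0\ge1$, this proves (7).

**Reconstruction.** We now allow any value of $\mu$. In spanner coordinates, every coordinate of the regression error for fiber $j$ is at most $\sqrt{2L/n_j}$ in absolute value. By Lemma 3.2 and $d_j^2\le\Lambda$,

$$
|\hat v-v|\le\eta\quad\text{and}\quad\max_{\mathcal Y_j}|\hat F_j-F_j|\le\eta,\qquad\text{where }\eta=2\sqrt{L\Lambda/n}\le2\varepsilon/\sqrt{C_k}.
$$

For large $C_k$ we have $\eta\le16^{-k}\varepsilon/4$. If the algorithm returns $0$, then (7) implies $\mu<\varepsilon$, and the estimate is accurate.

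Otherwise let $\bar\mu=\max\{\mu,\varepsilon\}$. By (7) and the test in step 5, $v$ and $\hat v$ have the same sign and absolute values at least $16^{-k}\bar\mu/4$. All fibers and their estimates are bounded by $2\bar\mu$. Since $F$ has rank one,

$$
F(y)=v^{1-k}\prod_jF_j(y_j).
$$

On the range just described, the map $(v,w_1,\dots,w_k)\mapsto v^{1-k}\prod_jw_j$ has partial derivatives bounded in terms of $k$ alone. Hence $\max_{\mathcal B}|\hat F-F|=O_k(\eta)$, which is at most $\varepsilon$ for large $C_k$. ∎

### 6.4 Proof of Lemma 5.2

Rescale the factors so that $G(x)=\prod_jg_j(x_j)$ with $|g_j|\le1$ on $\mathcal X_j$. Cover $[-1,1]$ by $[-\alpha,\alpha]$ and $O(\log(2+1/\alpha))$ intervals of the form $\pm[2^{-i-1},2^{-i}]$.

Choose one interval for each factor. Let $U$ be the set of points of $\operatorname{Opt}_G(\alpha)$ whose factor values lie in the chosen intervals. If $U$ is nonempty, form the box given by the product of its coordinate projections. These boxes cover $\operatorname{Opt}_G(\alpha)$.

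If a chosen interval is $[-\alpha,\alpha]$, then $|G|\le\alpha$ on the box, so the box lies in $\operatorname{Opt}_G(3\alpha)$.

Otherwise take $x\in U$ and any $y$ in the box. Change $x$ into $y$ one factor at a time. The $j$-th step changes $G$ by $c\,(g_j(y_j)-g_j(x_j))$, where $c$ is the product of the other current factors. Choose $u\in U$ with $u_j=y_j$, and let $c'=\prod_{i\ne j}g_i(u_i)$. Then $0<c/c'\le2^{k-1}$, and

$$
c'\big(g_j(y_j)-g_j(x_j)\big)=G(u)-G(x_j,u_{-j})\ge-\alpha .
$$

Each step therefore loses at most $2^{k-1}\alpha$, and $y\in\operatorname{Opt}_G(\beta\alpha)$. ∎

### 6.5 Proof of Theorem 5.3

At most $T$ calls to $\mathsf{Estimate}$ are completed, so their failures contribute at most $2$ to the regret. Assume that all completed calls succeed. We prove by induction on $\ell$ that:

1. $F\in\mathcal V_\ell$.
2. Any two members of $\mathcal V_\ell$ differ by at most $\varepsilon_\ell$ on $\mathcal S_\ell$.
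3. $\operatorname{Opt}_{G'}(3\beta\varepsilon_\ell)\subseteq\mathcal S_\ell$ for every $G'\in\mathcal V_\ell$.

All three hold at $\ell=0$. Assume they hold at $\ell$. By properties 2 and 3, the maxima of two members of $\mathcal V_\ell$ differ by at most $\varepsilon_\ell$. Their suboptimality gaps at any point of $\mathcal S_\ell$ therefore differ by at most $2\varepsilon_\ell$.

Let $G$ be the member chosen in phase $\ell$. Every $G'\in\mathcal V_{\ell+1}$ then satisfies

$$
\operatorname{Opt}_{G'}(3\beta\varepsilon_{\ell+1})=\operatorname{Opt}_{G'}(\varepsilon_\ell)\subseteq\operatorname{Opt}_G(3\varepsilon_\ell)\subseteq\mathcal S_{\ell+1}.
$$

This is property 3 at $\ell+1$. Properties 1 and 2 follow from Theorem 5.1 and the definition of $\mathcal V_{\ell+1}$.

All pulls in phase $\ell$ lie in $\mathcal S_{\ell+1}\subseteq\operatorname{Opt}_G(3\beta\varepsilon_\ell)\subseteq\mathcal S_\ell$. Each therefore has true gap at most $(3\beta+2)\varepsilon_\ell$.

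Phases with $\varepsilon_\ell<\sqrt{\Lambda/T}$ contribute $O_k(\sqrt{\Lambda T})$ in total. Every other phase lasts $\widetilde O_k(\Lambda/\varepsilon_\ell^2)$ rounds, by Theorem 5.1 and Lemma 5.2, and so contributes $\widetilde O_k(\Lambda/\varepsilon_\ell)$. These terms form a geometric sum of order $\widetilde O_k(\sqrt{\Lambda T})$. ∎
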